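# Exact minimax risk of dimension reduction in Cook's inverse regression model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Cook's inverse regression model, the Principal Components algorithm assumes nothing about how the latent scores depend on the response, while the Principal Fitted Components (PFC) algorithm assumes that they lie in the span of known functions. We let the scores lie in an arbitrary set, and find the minimax risk for estimating the reduction. When consistent estimation is possible, the risk is given, with its exact constant, by a least favourable Fisher information. One PFC estimator with a learned basis attains it for exponentially many models at once. For a single direction and many predictors, we also find the risk in the remaining regime, including the threshold for recovery. The results are uniform in the sample size and the model, at the price of an arbitrarily small change in the noise level, which cannot be avoided.

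## Contents

1. Introduction and notation
2. The minimax risk when consistent estimation is possible
3. PFC with a learned basis
4. The minimax risk in the critical regime
5. Comparison with the PC and PFC algorithms

Appendix A: Proofs

## 1. Introduction and notation

Statisticians have long disagreed about whether the response should be consulted when the predictors in a regression are reduced. Cook [7] placed both positions in a common inverse regression model. Reduction by Principal Components (PC) is maximum likelihood when nothing is assumed about how the mean of the predictors depends on the response. Reduction by Principal Fitted Components (PFC) is maximum likelihood when this dependence lies in the span of $r$ known functions.

Johnson [11] found the distribution of the PFC error when $r$ equals the dimension of the reduction, proved $\sqrt n$-consistency, and argued that PFC should beat PC when its basis is correct. For real data he anticipated a trade-off between the accuracy gained by fitting and the signal that the fit misses.

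Behind this lies a general question. Suppose that we know something about the dependence on the response: that it is smooth, say, or monotone, or nearly polynomial. How accurately can the reduction then be estimated, and what does it cost not to know which assumption is right? In this paper we answer the question for an arbitrary assumption.

**Example 1.1.** *Conditionally on $n+1$ responses $y$, we observe independent predictors*
$$X_y=\mu+\Gamma\nu_y+\sigma z_y\in\mathbb R^p.$$
*Here $\Gamma$ is a $p\times d$ matrix with orthonormal columns, $d<p$, $d\le n$, the scores $\nu_y$ lie in $\mathbb R^d$, and $z_y$ is standard normal. We take $\sigma$ to be known. Removing $\mu$ by $n$ orthonormal contrasts, and using $\sigma$ as the unit, gives*
$$\mathbb X=\nu\Gamma^T+Z,\tag{1}$$
*where $Z$ is an $n\times p$ standard Gaussian matrix. A model is any non-empty set $\mathcal V$ of $n\times d$ matrices which is assumed to contain $\nu$. It may depend on the responses in any way.*

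We write $P_G$ for the projection onto the columns of $G$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the vector, spectral and Frobenius norms. Estimators may be randomised, and take values among $p\times d$ matrices with orthonormal columns. The loss and the minimax risk are
$$L=\|(I-P_\Gamma)\widehat\Gamma\|_F^2,\qquad R(\mathcal V)=\inf_{\widehat\Gamma}\ \sup_{\nu\in\mathcal V,\ \Gamma}\mathbb E L .$$
For $d=1$ we have $L=\sin^2\Theta$, where $\Theta$ is the angle studied in [7] and [11].

Our formulae refer only to the problem of estimating $\nu$ in white noise, which does not involve $\Gamma$.

**Definition 1.2.** *A prior on $\mathcal V$ is the law of a bounded random matrix $\nu$ with values in $\mathcal V$. For an independent standard matrix Brownian motion $B$, let*
$$Y_t=t\nu+B_t,\qquad m_t=\mathbb E(\nu\mid Y_t),\qquad J(t)=\mathbb E\,m_t^Tm_t .$$
*The information bound of the model at precision $t$ is*
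$$T_t(\mathcal V)=\sup\ \operatorname{tr}\,(tJ(t))^{-1},$$
*where the supremum is over priors on $\mathcal V$, and a singular matrix contributes $\infty$.*

The matrix $tJ(t)$ is the Fisher information of $\sqrt t\,\nu+z$ relative to a standard Gaussian matrix $z$. The value $t=1$ corresponds to the actual noise variance, and a general $t$ to the variance $\sigma^2/t$.

In Section 2 we show that $R(\mathcal V)$ is essentially $(p-d)T_1(\mathcal V)$ whenever this is small (Proposition 2.1 and Theorem 2.2). This holds whether $p$ is fixed or large. The same estimator serves a very long list of models, so to first order the trade-off can be avoided. Section 3 describes the estimator. In Section 4 we take $d=1$ and treat risks of order one: Theorem 4.2 gives the Bayes risk of every prior, and the minimax risk of every model, for large $p$. Section 5 evaluates the formulae in examples. All proofs are in Appendix A.

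Earlier results fall into three groups.

First, for unrestricted scores Cai and Zhang [5] found minimax rates, and Wahl [23] gave lower bounds of van Trees type. Cai, Li and Ma [4] allowed general constraints on $\Gamma$. Rates for one kind of structured scores, a binary Markov chain, are given in [24] and [12]. These results hold up to constant or logarithmic factors.

Second, for fixed $p$, Equation (1) is the linear functional relationship. Exact efficiency results are known when the scores are unrestricted, independent, or described by their empirical distribution; see Nussbaum [18], Bickel and Ritov [3] and Strasser [20].

Third, for $n$ proportional to $p$, Bayes risks are known for product priors [17], spherical priors [16], grouped priors [2] and certain generative priors [1]. Chen, Mourrat and Xia [6] allow general priors, provided that the signal energy is proportional to the dimension and the free energy converges and concentrates. Theorem 4.2 needs none of these assumptions. We know of no earlier exact result for arbitrary models in either regime.

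Our results concern what is statistically possible. The estimators come from a minimax theorem, and we do not claim that they are efficiently computable. We leave open the critical regime for $d\ge2$, and the cases of unknown $\sigma$ and non-normal errors.

## 2. The minimax risk when consistent estimation is possible

We begin with the lower bound, which applies the equivariant van Trees argument of Wahl [23] to a mixture over $\nu$.

**Proposition 2.1.** *For every model,*
$$R(\mathcal V)\ge\frac{(p-d)T_1(\mathcal V)}{1+4(p-d)T_1(\mathcal V)},$$
*where the right side is read as $1/4$ if $T_1(\mathcal V)=\infty$.*

Our first main result is that this bound is attainable, with no regularity assumption on the model.

**Theorem 2.2.** *For every $d$ and $\epsilon\in(0,1/2]$ there is $c=c(d,\epsilon)>0$ with the following property. Take any $n$ and $p$, and any finite or countable list of models $\mathcal V_1,\mathcal V_2,\dots$, and write $T^{(k)}=T_{1-\epsilon}(\mathcal V_k)$. Then a single estimator satisfies*
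$$\mathbb EL\le(p-d)\,T^{(k)}$$
*for every $\Gamma$, every $k$ and every $\nu\in\mathcal V_k$ such that*
$$T^{(k)}\bigl(p+\log k+(d-1)\log(2+\|\nu\|)\bigr)\le c.\tag{2}$$

We call a pair $(k,\nu)$ with $\nu\in\mathcal V_k$ *covered* if it satisfies (2). By Proposition 2.1, the term $p$ in (2) is needed for the risk to be small at all. The term $\log k$ shows that a list of $e^p$ models is essentially no harder than one. The last term vanishes for $d=1$. For $d\ge2$ it excludes only signals which are exponentially large in $1/T^{(k)}$.

Consider a sequence of models with $d$ fixed, along which the left side of (2) tends to zero uniformly, for some $\epsilon$. If $\lim_{\epsilon\to0}\limsup T_{1-\epsilon}/T_1=1$, then the two results give
$$R(\mathcal V)\sim(p-d)\,T_1(\mathcal V).\tag{3}$$
Example 5.5 shows that $T_{1-\epsilon}$ cannot be replaced by $T_1$ in Theorem 2.2.

Equation (3) has a simple meaning when $d=1$ and $|\nu|^2=\Lambda$ throughout $\mathcal V$. In that case $J(1)=\Lambda-\mathbb E|\nu-m_1|^2$. Let $\mathcal M(\mathcal V)$ be the minimax mean squared error for estimating $\nu\in\mathcal V$ from $\nu+z$. By the minimax theorem, (3) becomes
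$$R(\mathcal V)\sim\frac{p-1}{\Lambda-\mathcal M(\mathcal V)}.$$
Here $\Lambda$ is the non-centrality parameter of [11, Theorem 2.4]. Imperfect knowledge of the scores, of whatever kind, reduces that parameter by the minimax cost of denoising them.

## 3. PFC with a learned basis

For a fixed $n\times d$ basis $F$ with orthonormal columns, the PFC estimate is the span of $\mathbb X^TF$. This matrix equals $\Gamma\nu^TF$ plus standard Gaussian noise [11, Lemmas 2.2 and 2.3], so the risk is about $(p-d)\|(F^T\nu)^{-1}\|_F^2$. We would like to learn a good $F$ from $\mathbb X\Gamma=\nu+z$.

Since $\Gamma$ is unknown, we shall have to try exponentially many candidates for it. We therefore need guarantees that fail with exponentially small probability, whereas Definition 1.2 controls only expectations. The next lemma closes this gap. It says that if the posterior mean is small on some event, even a rare one, then conditioning on that event produces a prior with little information.

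**Lemma 3.1.** *Let $(u,u')$ be bounded random $n\times d$ matrices independent of $B$, and let $m_s=\mathbb E(u\mid su+B_s)$. For $\delta\in(0,1)$ and a unit vector $a\in\mathbb R^d$, write*
$$\kappa_a^2=\frac1\delta\int_{1-\delta}^1|m_sa|^2\,ds .$$
*Suppose that $\kappa_a\le\lambda$ and $\|u-u'\|_F^2\le x$ on an event $E$ of probability at least $e^{-x}$. Then the law of $u'$ given $E$, regarded as a prior, satisfies*
$$a^TJ\bigl((1-\delta)^2\bigr)a\le\frac{(\lambda+4\sqrt{x/\delta})^2}{1-\delta}+\frac{9x}{\delta^3}.$$

The process $m_s$ is the drift that appears in Lehec's proofs of Gaussian inequalities [14] and in Eldan's stochastic localisation [8]. Its time average supplies the basis. For the rest of this section we fix $\delta=\epsilon/100$.

**Proposition 3.2.** *There are $c,c_1>0$, depending only on $d$ and $\epsilon$, such that for every list of models there is a randomised rule $y\mapsto F(y)$, with values among $n\times d$ matrices with orthonormal columns, having the following property. If $(k,\nu)$ is covered, $M$ is a $d\times d$ matrix with singular values in $[1-\delta,1]$, and $F=F(\nu M+z)$, then*
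$$\mathbb P\Bigl(\|(F^T\nu)^{-1}\|_F^2>(1-\epsilon/2)T^{(k)}\Bigr)\le e^{-c_1/T^{(k)}}.\tag{4}$$

To *split* the data means to draw a standard Gaussian matrix $Z'$ and form
$$\mathbb X_1=\sqrt{1-\delta}\,\mathbb X+\sqrt\delta\,Z',\qquad \mathbb X_2=\sqrt\delta\,\mathbb X-\sqrt{1-\delta}\,Z'.$$
This standard device gives two independent matrices with unit noise variance. We call a $p\times d$ matrix $G$ with orthonormal columns *close* to $\Gamma$ if $\|(I-P_\Gamma)G\|\le\delta$. Fix a set $\mathcal N$ of such matrices which contains one close to each $\Gamma$. By a volume argument we may take $\log|\mathcal N|\le C(d,\delta)p$.

**Definition 3.3.** *The estimator of Theorem 2.2 is computed in three steps.*

1. *Split the data. For each $G\in\mathcal N$ form $V_G=\mathbb X_2^TF(\mathbb X_1G)$. Choose the $V_G$ whose smallest singular value is largest, and let $\widetilde\Gamma$ be an orthonormal basis of its span.*
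2. *Draw $U$ uniformly from the Frobenius unit ball of $p\times d$ matrices. Let $G$ be a uniformly random orthonormal basis of the span of $\widetilde\Gamma+(\delta/4)U$.*
3. *Split the data afresh and put $F=F(\mathbb X_1G)$. Return an orthonormal basis of the span of*
$$V=(I-P_G)\mathbb X^TF+\delta^{-1/2}P_G\mathbb X_2^TF .$$

Step 2 is a randomised form of Le Cam's discretisation of a preliminary estimator [13]. It makes $G$ depend so weakly on the noise that the data can be used again without losing the constant. We bound the cost of this reuse by a change of measure, in the manner of [19].

## 4. The minimax risk in the critical regime

We now take $d=1$. When $pT_1$ is not small, the scores have to be learned through an estimate of $\Gamma$ which has squared cosine $q<1$. The whole process $m_t$ then matters. For $q\in[0,1)$ write
$$H(q)=-\tfrac12\bigl(q+\log(1-q)\bigr).$$

**Definition 4.1.** *Given a prior and $t>0$, let the random variable $\widehat q_t$ be the smallest maximiser over $q\in[0,1)$ of*
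$$\frac1{2p}\int_0^{tq}|m_s|^2\,ds-H(q).$$
*Let $Q_t(\mathcal V)$ be the infimum of $\mathbb E\widehat q_t$ over priors on $\mathcal V$.*

We maximise before taking expectations because a general prior may mix components on different sides of a phase transition.

**Theorem 4.2.** *For every $\epsilon\in(0,1/2]$ there is $p_0(\epsilon)$ such that the following holds for all $p\ge p_0$ and all $n$. If $\nu$ is drawn from any prior, and $\Gamma$ is independent and uniform on the sphere, then*
$$\mathbb E\widehat q_{1-\epsilon}-2\epsilon\ \le\ \max_{\widehat\Gamma}\mathbb E\cos^2\Theta\ \le\ \mathbb E\widehat q_{1+\epsilon}+2\epsilon .\tag{5}$$
*Consequently, for every model $\mathcal V\subset\mathbb R^n$,*
$$Q_{1-\epsilon}(\mathcal V)-2\epsilon\ \le\ 1-R(\mathcal V)\ \le\ Q_{1+\epsilon}(\mathcal V)+2\epsilon .\tag{6}$$

The value $p_0$ does not depend on $n$, on the prior or on the size of $\nu$. The proof uses Section 3 to dispose of the part of the prior whose information is much larger than $p$. It then extracts pieces of the remainder on which the log-likelihood concentrates. To these it applies the convex selection idea of Chen, Mourrat and Xia [6].

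When one prior is least favourable at every precision, the formula becomes deterministic.

**Corollary 4.3.** *Consider a sequence of models with $p\to\infty$, and let $t_1>1$. Suppose that the infimum over priors of $J(s)/p$ tends to a finite limit $j(s)$ for almost every $s\in(0,t_1)$, and that one sequence of priors attains these limits. If*
$$\int_0^q\Bigl(j(s)-\frac s{1-s}\Bigr)ds$$
*has a unique maximiser $q^*\in[0,1)$, then $R(\mathcal V)\to1-q^*$.*

## 5. Comparison with the PC and PFC algorithms

The following facts suffice to evaluate our formulae in several cases.

**Lemma 5.1.**

1. *For any square-integrable function $g$ of $Y_t$, we have $J(t)\succeq\mathbb E(g^T\nu+\nu^Tg-g^Tg)$.*
2. *If $d=1$ and $\mathcal V$ is an orbit of a compact group of orthogonal matrices, then the invariant prior minimises $J(t)$ for every $t$.*
3. *The uniform prior on the sphere $|\nu|^2=a$ in $\mathbb R^r$ satisfies*
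$$\frac{ta^2}{ta+r}\le J(t)\le\frac{a(ta+1)}{ta+r}.$$

**Example 5.2** (A correct basis). *Let $\mathcal V$ consist of the matrices with columns in a known $r$-dimensional space and with $\nu^T\nu=\operatorname{diag}(a_1,\dots,a_d)$. If the left side of (2) tends to zero, then*
$$R(\mathcal V)\sim(p-d)\sum_{i=1}^d\frac{a_i+r}{a_i^2}.$$

The PC model is the case $r=n$. In the setting of [11, Example 2.5], where $d=r=1$ and $a_1\approx n\sigma_Y^2/\sigma^2$, ignoring the response therefore multiplies the minimax risk by $1+\sigma^2/\sigma_Y^2$.

**Example 5.3** (An imperfect basis). *Let $d=1$. Suppose that $\nu$ has squared length $a$ in the span of $r$ basis functions, and squared length $a'$ in the orthogonal complement. Then*
$$R(\mathcal V)\sim(p-1)\Bigl(\frac{a^2}{a+r}+\frac{a'^2}{a'+n-r}\Bigr)^{-1}$$
*whenever the right side tends to zero. If instead $r$ is fixed, $p\to\infty$ and $(a,a',n)/p$ has a positive limit $(\alpha,\alpha',\kappa)$, then $R(\mathcal V)\to1-q$, where $q\in(0,1)$ solves*
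$$\frac q{1-q}=\alpha+\frac{q\alpha'^2}{q\alpha'+\kappa}.$$

The last equation is of the type found for Bayes risks in [2]. The example shows that choosing between PC and PFC is not enough. Take $r=1$ and $a=a'^2/n$, with $p\ll a$ and $a'\ll n$. By Proposition 2.1, every estimator based only on the fitted predictors has asymptotically at least twice the minimax risk. So does every estimator based only on $\mathbb X^T\mathbb X$, since its risk depends on $\nu$ only through $|\nu|$.

**Example 5.4** (Smooth dependence on the response). *Let $d=1$, and expand $\nu$ in an orthonormal basis, such as cosines in the ranks of the responses. For fixed $\beta>0$ let*
$$\mathcal V=\Bigl\{\nu:\ \sum_j\nu_j^2\ge n\rho^2,\ \ \sum_jj^{2\beta}\nu_j^2\le n\tau^2\Bigr\},$$
*and put*
$$r=\Bigl(\frac{(4\beta+1)\tau^2}{\rho^2}\Bigr)^{1/(2\beta)},\qquad \Lambda_*=\frac{4\beta+2}{4\beta+1}\,\frac{n^2\rho^4}r .$$
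*If $p\to\infty$, $r\to\infty$, $r\le n/2$ and $n\rho^2/r\to0$, then $R(\mathcal V)\sim\min\{1,\,p/\Lambda_*\}$.*

Thus the direction can be estimated better than by guessing exactly when $\Lambda_*/p$ stays above one. The constant is that of Ermakov's extremal problem in signal detection [9].

**Example 5.5** (One informative row). *Let $\mathcal V=\{\sqrt a\,e_i:i\le n\}$, with $p\to\infty$, $a/p\to\alpha>0$ and $(2\log n)/p\to\zeta$. Then $R(\mathcal V)\to1/(1+\alpha)$ if $\zeta<\alpha-\log(1+\alpha)$, and $R(\mathcal V)\to1$ if $\zeta>\alpha-\log(1+\alpha)$. However, $pT_1\to1/\alpha$ whenever $\zeta<\alpha$.*

Taking $\alpha$ large and $\zeta=\alpha-1$ makes $pT_1$ as small as we like, while no estimator does better than guessing. This is why the change of noise level in Theorem 2.2 is needed.

## Appendix A: Proofs

We use three standard facts. Write $\mathrm{KL}$ for relative entropy, and $D(t)$ for the relative entropy of $\sqrt t\,\nu+z$ from $z$. A subscript on $J$ or $D$ identifies the prior.

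**(F1) Gaussian filtering** [15, 10, 22]. The variable $Y_t$ is sufficient for the path up to time $t$. The process $m_t$ is a martingale, so $J(t)$ is non-decreasing. The innovation $W_t=Y_t-\int_0^tm_s\,ds$ is a standard Brownian motion in the filtration of $Y$. The log-likelihood ratio against pure noise is
$$\tfrac12\int_0^t\|m_s\|_F^2\,ds+\int_0^t\langle m_s,dW_s\rangle ,$$
so $D'=\frac12\operatorname{tr}J$. If $m'$ is the posterior mean computed from another prior, then $\frac12\mathbb E\int_0^t\|m_s-m_s'\|_F^2\,ds$ is the relative entropy of the true law of $Y_t$ from its law under that prior.

**(F2) Talagrand's inequality** [21]. A law with relative entropy $x$ from the standard Gaussian can be coupled to it with mean squared distance at most $2x$.

**(F3) The minimax theorem** [13, Chapter 2]. Consider a dominated experiment with a compact metric action space. Suppose that, for each parameter, the loss is non-negative, bounded and lower semicontinuous. Then some randomised rule has maximum risk equal to the supremum of the Bayes risks of finitely supported priors.

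*Proof of Proposition 2.1.* Fix a prior. Let $o_1,\dots,o_p$ be the columns of an independent uniformly distributed orthogonal matrix, and take $\Gamma=(o_1,\dots,o_d)$. Multiplying $\nu$ on the right by a fixed orthogonal matrix does not change the Bayes risk, so we may assume that $J=J(1)$ is diagonal. Given an estimator with average risk $\varrho$, write $P_{ij}=o_i^TP_{\widehat\Gamma}\,o_j$. Then
$$L=\sum_{i\le d}(1-P_{ii})=\sum_{j>d}P_{jj}\ge\sum_{i\le d<j}P_{ij}^2 .$$

Given $\Gamma$, the likelihood ratio against pure noise is $f(\mathbb X\Gamma)$, where $\nabla\log f$ is the posterior mean $m$. For $i\le d<j$, rotate $o_i$ towards $o_j$. The score of this rotation is $\xi=(me_i)^T\mathbb Xo_j$. Since $\mathbb Xo_j$ is standard Gaussian and independent of $\mathbb X\Gamma$, we have $\mathbb E\xi^2=J_{ii}$. The rotation preserves the uniform law, so differentiating $\mathbb EP_{ij}$ along it gives
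$$\mathbb E(P_{ij}\xi)=\mathbb E(P_{ii}-P_{jj})\ge1-2\varrho .$$
If $\varrho<1/4$, the Cauchy–Schwarz inequality gives $J_{ii}>0$ and $\varrho\ge(1-4\varrho)(p-d)\operatorname{tr}J^{-1}$. Rearrange, and take the supremum over priors. □

*Proof of Lemma 3.1.* With $Y_s=su+B_s$, put
$$y_1=\frac{Y_{1-\delta}}{\sqrt{1-\delta}}=\sqrt{1-\delta}\,u+z_1,\qquad y_2=\frac{(Y_1-Y_{1-\delta})a}{\sqrt\delta}=\sqrt\delta\,ua+z_2,$$
and $w=(W_1-W_{1-\delta})a/\sqrt\delta$. Before conditioning, $(z_1,z_2)$ is standard Gaussian and independent of $(u,u')$. Also $w$ is standard Gaussian and independent of $y_1$. On $E$ we have $|y_2-w|\le\sqrt\delta\,\lambda$.

Now work under $\mathbb P(\cdot\mid E)$, which has relative entropy at most $x$ from $\mathbb P$. Use the chain rule, and apply (F2) conditionally on $(u,u')$. This gives a standard Gaussian $(z_1',z_2')$, independent of $(u,u')$, within $L^2$ distance $\sqrt{2x}$ of $(z_1,z_2)$. In the same way we obtain a standard Gaussian $w'$, independent of $y_1$, within $\sqrt{2x}$ of $w$. Set $y_1'=\sqrt{1-\delta}\,u'+z_1'$ and $y_2'=\sqrt\delta\,u'a+z_2'$. Then
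$$\|y_1'-y_1\|_{L^2}\le3\sqrt x,\qquad\|y_2'-w'\|_{L^2}\le\sqrt\delta\,\lambda+4\sqrt x .$$

Pass both $(y_1',y_2')$ and $(y_1,w')$ through the channel
$$(v_1,v_2)\mapsto\bigl(\sqrt{1-\delta}\,v_1+\sqrt\delta\,\xi_1,\ \sqrt\delta\,v_2+\sqrt{1-\delta}\,\xi_2\bigr),$$
where $\xi_1,\xi_2$ are fresh standard Gaussians. By joint convexity, the relative entropy of the first output from the second is at most
$$\frac{9x}{2\delta}+\frac{\delta}{2(1-\delta)}\bigl(\sqrt\delta\,\lambda+4\sqrt x\bigr)^2 .$$

The first output is $((1-\delta)u',\ \delta u'a)$ plus independent standard noise. In the second output, the second component is standard Gaussian and independent of the first. A law with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian. Conditioning on the first component therefore bounds the same relative entropy below by $\frac12\delta^2a^TJ((1-\delta)^2)a$. Compare the two bounds. □

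For $d=1$ we shall also need to know that an unknown scale factor is harmless.

**Lemma A.1.** *Let $u_0$ be a bounded random vector, and let $u=\alpha u_0$, where $\alpha\in[1,1+\delta^2]$ is random and may depend on $u_0$. If $\delta\le1/4$ and $t\in[1/2,1]$, then*
$$J_{u_0}(t-\delta)\le(1+2\delta)J_u(t)+6/\delta .$$

*Proof.* We first show that if $v'$ is a random multiple of $v$, with factor in $[0,1]$, then
$$D_{v'}(t)\le D_v(t)+\log4.\tag{7}$$
Let $f$ be the likelihood ratio of $\sqrt t\,v'+z$ against $z$. The function $\phi=\log((1+f)/2)$ is convex, is at least $-\log2$, and has $\mathbb Ee^{\phi(z)}=1$. Hence $\chi(w)=\mathbb E\phi(\sqrt t\,w+z)$ is convex, with $\chi\ge-\log2$ and $\chi(0)\le0$. It follows that $\chi(v')\le\max\{\chi(v),0\}\le\chi(v)+\log2$. Now $D_{v'}(t)\le\mathbb E\chi(v')+\log2$, while $\mathbb E\chi(v)\le D_v(t)$ by the variational formula for relative entropy. This proves (7).

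Apply (7) to $u_0$ as a multiple of $u$, and to $u/(1+\delta^2)$ as a multiple of $u_0$. With (F1) this gives
$$\delta J_{u_0}(t-\delta)\le2\bigl(D_{u_0}(t)-D_{u_0}(t-\delta)\bigr)\le2\bigl(D_u(t)-D_u(t-\delta-2\delta^2)\bigr)+4\log4 .$$
The right side is at most $(\delta+2\delta^2)J_u(t)+6$. □

*Proof of Proposition 3.2.* Write $x_k=b/T^{(k)}$, where $b$ is a small constant chosen below. We take $c$ much smaller than $b$, so that $x_k\ge1$ for covered pairs. Call the event in (4) *failure*.

We shall show that for every finitely supported prior on triples $(K,\nu,M)$, with $(K,\nu)$ covered, some rule satisfies
$$\mathbb P(K=k,\ \text{failure})\le e^{-x_k/2}/(2k^2)\quad\text{for all }k.\tag{8}$$
The loss $e^{x_k/2}\mathbf 1\{\text{failure}\}$ is lower semicontinuous in $F$, and by (8) its Bayes risk is at most one. So (F3) will give the proposition, with $c_1=b/2$.

*The rule.* Put $u=\nu M$. From the observation $Y_1=u+z$ we can generate the path $Y_s=su+B_s$ by a Brownian bridge. Let $m_s=\mathbb E(u\mid Y_s)$ and $\overline m=\int_{1-\delta}^1m_s\,ds$. Choose $F$ so that its span contains the columns of $\overline m$.

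Fix a unit vector $a$. Since $u\,ds=m_s\,ds+dW_s-dB_s$,
$$\langle\overline ma,ua\rangle=\delta\kappa_a^2+\int_{1-\delta}^1\langle m_sa,dW_sa\rangle-\int_{1-\delta}^1\langle m_sa,dB_sa\rangle .$$
Each of the last two terms is a martingale in its own filtration, with quadratic variation $\delta\kappa_a^2$. By the exponential supermartingale inequality, each is at least $-\delta^2\kappa_a^2-x/(2\delta)$, except with probability $e^{-x}$. The left side is at most $\delta\kappa_a|F^Tua|$. Considering separately the cases $\kappa_a\ge\sqrt x/\delta$ and $\kappa_a<\sqrt x/\delta$, we find that
$$(1-2\delta)\kappa_a\le|F^Tua|+\sqrt x/\delta\tag{9}$$
except with probability $2e^{-x}$.

*Labels.* Fix $k$, and write $T=T^{(k)}$ and $x=x_k$. Let $s_1,\dots,s_d$ be the singular values of $F^Tu$. Since $\|M\|\le1$, failure implies that
$$\sum_is_i^{-2}>(1-\epsilon/2)T.\tag{10}$$
We give each outcome with $K=k$ a label in three parts, drawn from fixed finite sets.

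- A matrix $M_0$ with singular values in $[1-\delta,1]$. For $d\ge2$ we require $\|\nu(M-M_0)\|_F\le1$. For $d=1$ we require $1\le M/M_0\le1+\delta^2$.
- An orthonormal basis $a_1,\dots,a_d$, approximating the right singular vectors of $F^Tu$, such that $|F^Tua_i|\le s_i+1$.
- For each $i$, the least $\lambda_i\in\{\sqrt x,2\sqrt x,\dots,\lceil1/b\rceil\sqrt x,\infty\}$ with $\lambda_i\ge|F^Tua_i|$.

For $d\ge2$, condition (2) gives $\|\nu\|\le e^{c/T}$, so nets of mesh $e^{-c/T}$ suffice. For $d=1$ we take $a_1=1$, and no bound on $\nu$ is needed. In both cases the number $N$ of labels satisfies $\log N\le C(b,d,\delta)(1+c/T)$.

*Each label is unlikely.* Let $E$ be the event that $K=k$, failure occurs with a given label, and (9) holds for each $a_i$. We claim that $\mathbb P(E)<e^{-x}$. Suppose not, and let $J$ be the matrix $J(1-3\delta)$ for the law of $\nu M_0$ given $E$.

For $d\ge2$ apply Lemma 3.1 with $u'=\nu M_0$. For $d=1$ apply it with $u'=u$, followed by Lemma A.1. Using (9), and taking the $s_i$ from any one outcome in $E$, we obtain
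$$(a_i^TJa_i)^{1/2}\le(1+4\delta)s_i+C_\delta\sqrt{b/T}\quad\text{whenever }\lambda_i<\infty.\tag{11}$$

On the other hand, from $\sqrt t\,\nu M_0+z$ we can simulate $\sqrt t(1-\delta)\nu+z$. To do so, multiply by the contraction $(1-\delta)M_0^{-1}$ and add noise. Hence $J\succeq M_0^TJ_{\nu|E}(1-\epsilon)M_0$. The law of $\nu$ given $E$ is a prior on $\mathcal V_k$, so
$$\sum_i\frac1{a_i^TJa_i}\le\operatorname{tr}J^{-1}\le\frac{1-\epsilon}{(1-\delta)^2}\,T.\tag{12}$$

Choose $b$ so that $C_\delta\sqrt b\le\delta/2$ and $4db\le\delta$. If some $s_i\le1/(2\sqrt T)$, then (11) contradicts (12) at once. Otherwise the right side of (11) is at most $(1+5\delta)s_i$. Any $i$ with $\lambda_i=\infty$ has $s_i^{-2}\le4bT$. By (10), the left side of (12) is then at least $(1+5\delta)^{-2}(1-\epsilon/2-\delta)T$. This is again a contradiction, because $\delta=\epsilon/100$.

The left side of (8) is therefore at most $N(1+2d)e^{-x}$. By (2), $1+\log k\le c/T$, so (8) follows when $c$ is small enough. □

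*Proof of Theorem 2.2.* Fix a covered pair $(k,\nu)$ and write $T=T^{(k)}$. We shall choose small constants $\omega$, then $\eta$, and finally $c$, all depending only on $d$ and $\epsilon$.

*Step 1.* We have $V_G=\sqrt\delta\,\Gamma\nu^TF(\mathbb X_1G)+\Xi_G$, where each $\Xi_G$ is a standard Gaussian $p\times d$ matrix. Let $\Xi=\max_G\|\Xi_G\|_F$, and let $S$ be the smallest singular value of the chosen $V_G$. A union bound, and projection onto the complement of $\Gamma$, give
$$\mathbb P(\Xi^2>y)\le e^{C_0p-y/4},\qquad\|(I-P_\Gamma)\widetilde\Gamma\|_F^2\le\Xi^2/S^2,\tag{13}$$
where $C_0=C_0(d,\epsilon)$. These bounds hold for every $\nu$, covered or not.

If $G$ is close to $\Gamma$, then $\mathbb X_1G=\nu M+z$, where $M=\sqrt{1-\delta}\,\Gamma^TG$ has singular values in $[1-\delta,1]$. So Proposition 3.2 gives
$$\mathbb P\bigl(S<\sqrt{\delta/T}-\Xi\bigr)\le e^{-c_1/T}.\tag{14}$$

Let $\mathcal E$ be the event that $\|\widetilde\Gamma O-\Gamma\|_F\le\eta$ for some orthogonal $O$. The least squared distance of this form is at most twice the loss of $\widetilde\Gamma$. Taking $y=\eta^2\delta/(8T)$ in (13), we find that $\mathbb P(\mathcal E^c)\le2e^{-c_2/T}$ for some $c_2=c_2(d,\epsilon,\eta)>0$, provided that $c$ is small.

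*Step 3 for a fixed $G$.* Suppose that $G$ is deterministic and close to $\Gamma$. The noises in $\mathbb X(I-P_G)$, $\mathbb X_1G$ and $\mathbb X_2G$ are independent. Hence $V=\Gamma A+N$, where $A=\nu^TF$. The matrix $N$ is independent of $F$, and has independent centred Gaussian columns with covariance $I-P_G+\delta^{-1}P_G$.

Write $N_1=\Gamma^TN$ and $N_2=\Gamma_\perp^TN$, where $\Gamma_\perp$ is an orthonormal basis of the complement of $\Gamma$. Since $G$ is close to $\Gamma$, the columns of $N_2$ have covariance at most $(1+\delta)I$. Consider the event that $\|A^{-1}\|_F^2\le(1-\epsilon/2)T$ and $\|N_1\|\le\delta/\sqrt T$. By (4) and a Gaussian tail bound, it fails with probability at most $e^{-2d\omega/T}$, if $\omega\le\epsilon/24$ and $c$ are small enough. On this event,
$$L\le\|N_2(A+N_1)^{-1}\|_F^2\le(1-\delta)^{-2}\|N_2A^{-1}\|_F^2 .$$

Given such an $A$, the right side is a weighted sum of independent $\chi_1^2$ variables. Each weight is at most $T$, and their total is at most $(1-\epsilon/3)(p-d)T$. The $\chi^2$ moment generating function and the bound $L\le d$ give
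$$\mathbb Ee^{\omega L/T}\le e^{\omega(1-\epsilon/4)(p-d)}+e^{-d\omega/T}.\tag{15}$$

*Step 2.* The conditional law of $G$ is unchanged if $\widetilde\Gamma$ is replaced by $\widetilde\Gamma O$. On $\mathcal E$, the ball of radius $\delta/4$ about a suitable $\widetilde\Gamma O$ lies inside the ball of radius $\delta/4+\eta$ about $\Gamma$. So the conditional law of $G$ is at most $(1+4\eta/\delta)^{pd}$ times the law obtained by sampling from the larger ball. That law does not depend on the data. If $\eta\le\delta/4$, it is supported on matrices close to $\Gamma$.

Since $p\le(d+1)(p-d)$, we can choose $\eta$ so that $(1+4\eta/\delta)^{pd}\le e^{\omega\epsilon(p-d)/8}$. Jensen's inequality and (15) now give
$$\exp\Bigl(\frac\omega T\,\mathbb E(L\mathbf 1_{\mathcal E})\Bigr)\le\mathbb P(\mathcal E^c)+e^{\omega\epsilon(p-d)/8}\bigl(e^{\omega(1-\epsilon/4)(p-d)}+e^{-d\omega/T}\bigr).$$
Taking logarithms, and adding the contribution of $\mathcal E^c$,
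$$\mathbb EL\le(1-\epsilon/8)(p-d)T+\frac T\omega\bigl(\mathbb P(\mathcal E^c)+e^{-d\omega/T}\bigr)+d\,\mathbb P(\mathcal E^c).$$
Since $T\le c$, the exponentially small terms total at most $\epsilon T/8$ when $c$ is small. □

We turn to Theorem 4.2. Write $\gamma$ for the uniform vector $\Gamma$, and put $\widehat s_t=t\widehat q_t$. The derivative $\partial_sH(s/t)=s/(2t(t-s))$ is strictly decreasing in $t$ for $s>0$. This gives the following comparison, for any function $\psi$ and any $t<t'$:
$$\text{no maximiser of }\psi(s)-H(s/t)\text{ exceeds a maximiser of }\psi(s)-H(s/t').\tag{16}$$
In particular, $\widehat s_t$ is non-decreasing in $t$. We write $\pi_A$ for a prior $\pi$ conditioned on a set $A$.

**Lemma A.2.** *Let $p\to\infty$ and fix $t_1>0$. For each $p$ take a prior $\pi$ and a set $A$, such that $\pi(A)$ is bounded away from zero and $D_{\pi_A}(t_1)=O(p)$. Along a subsequence there are sets $A'\subset A$ of positive probability, and a continuous function $\psi$ on $[0,t_1)$, for which the following hold conditionally on $\nu\in A'$. Here $0<t<t_1$, and $s_-(t)$ and $s_+(t)$ are the smallest and largest maximisers of $\psi(s)-H(s/t)$.*

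1. *The variable $\widehat s_t$ computed from $\pi$ satisfies $s_-(t)-o_{\mathbb P}(1)\le\widehat s_t\le s_+(t)+o_{\mathbb P}(1)$.*
2. *Any estimators based on $\sqrt t\,\nu\gamma^T+Z$ have $\limsup\mathbb E\cos^2\Theta\le s_+(t)/t$.*
3. *Let $\widehat\gamma_t$ be the leading right singular vector of the posterior mean of $\nu\gamma^T$, computed from $\pi$, given $\sqrt t\,\nu\gamma^T+Z$. For almost every $t$, it has $\liminf\mathbb E\cos^2\Theta\ge s_+(t_0)/t$ for all $t_0<t$.*

*Proof.* Observe the three signals $S_1=\nu\gamma^T$, $S_2=\nu$ and $S_3=\sqrt p\,\gamma$ in independent Brownian noises, up to times $\theta=(t,h,g)$ in
$$\Omega=\{(t,h,g)\in[0,\infty)^3:\ t+h<t_1\}.$$
For any prior, let $\ell(\theta)$ be the log-likelihood ratio against pure noise, and let $\Phi_p=\mathbb E\ell/p$. Bars and $\operatorname{Cov}$ denote posterior means and covariances, with matrices treated as vectors. By (F1) and the filtering equation $d\overline S_i=\operatorname{Cov}(S_i,S_j)\,dW_j$,
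$$2p\,\partial_i\Phi_p=\mathbb E|\overline S_i|^2,\qquad\partial_j\mathbb E|\overline S_i|^2=\mathbb E\|\operatorname{Cov}(S_i,S_j)\|_F^2 .\tag{17}$$
The last expression is the Gram matrix of the variables $\langle S_i'-\overline S_i,S_i''-\overline S_i\rangle$, where $S'$ and $S''$ are independent posterior draws. So $\Phi_p$ is convex, as observed in [6], and it is non-decreasing. Revealing $\gamma$ shows that
$$\mathbb E|\overline S_1|^2,\ \mathbb E|\overline S_2|^2\le J(t+h)\le\frac{2D(s)}{s-t-h}\quad\text{for }s>t+h,\tag{18}$$
and clearly $|\overline S_3|^2\le p$. We shall also use the fact that any log-likelihood ratio $\ell'$, under the law in its numerator, has $\mathbb E|\ell'|\le\mathbb E\ell'+2$.

*Choice of $A'$.* Work first under $\pi_A$, with log-likelihood ratio $\ell_A$. By rotation invariance, $\mathbb E(\ell_A\mid\nu,\gamma)$ depends only on $\nu$. The Gaussian Poincaré inequality and (18) give, for each $\theta\in\Omega$,
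$$\mathbb E\bigl(\ell_A-\mathbb E(\ell_A\mid\nu)\bigr)^2\le\sum_i\theta_i\,\mathbb E|\overline S_i|^2=O(p).\tag{19}$$
Also $\mathbb E|\ell_A|=O(p)$. These bounds involve neither $n$ nor $|\nu|$.

Let $\theta^1,\theta^2,\dots$ be dense in $\Omega$, and put $\chi_i(\nu)=\mathbb E(\ell_A(\theta^i)\mid\nu)/p$. By Markov's inequality there are constants $C_i$ such that, with probability at least $1/2$, $|\chi_i|\le C_i$ for all $i$. By the pigeonhole principle, this event has a subset on which $\chi_1,\dots,\chi_j$ each vary by at most $1/j$, with probability bounded below in terms of $j$ only. Let $j\to\infty$ so slowly that the subset $A'$ has $\pi_A(A')\ge p^{-1/2}$.

From now on we use the prior $\pi_{A'}$. By (19), each $\ell_A(\theta^i)/p$ has bounded mean and variance tending to zero. The difference $\ell-\ell_A$ is a log-likelihood ratio bounded above by $\frac12\log p$, so it is $O(\log p)$ in $L^1$.

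It follows that each $\Phi_p(\theta^i)$ is bounded, and so $D(s)=O(p)$ for every $s<t_1$. By (18), the $\Phi_p$ are locally equi-Lipschitz on $\Omega$. Along a subsequence they converge locally uniformly to a convex function $\Phi$. Moreover $\ell(\theta)/p\to\Phi(\theta)$ in $L^1$ for every $\theta\in\Omega$. This holds at each $\theta^i$, and extends to other points because
$$\mathbb E|\ell(\theta^i)-\ell(\theta)|\le p\bigl(\Phi_p(\theta^i)-\Phi_p(\theta)\bigr)+2\quad\text{if }\theta^i\ge\theta.$$

Define $\psi(h)=\Phi(0,h,0)$. By independence and Lemma 5.1(3),
$$\Phi(0,h,g)=\psi(h)+\psi_0(g),\qquad\psi_0(g)=\tfrac12\bigl(g-\log(1+g)\bigr).$$
Note that $H(q)=\sup_{g\ge0}\{gq/2-\psi_0(g)\}$, with the supremum attained at $g=q/(1-q)$.

*An equation for $\Phi$.* Let $\Phi$ be differentiable at an interior point $\theta$. By (F1),
$$\ell(\theta+\eta e_i)-\ell(\theta)=\tfrac12\int_0^\eta|\overline S_i(\theta+ve_i)|^2\,dv+O_{\mathbb P}(\sqrt p).$$
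For $v\le\eta$, the martingale property gives
$$\mathbb E|\overline S_i(\theta+ve_i)-\overline S_i(\theta)|^2\le2p\bigl(\partial_i\Phi_p(\theta+\eta e_i)-\partial_i\Phi_p(\theta)\bigr).$$
By convexity, the bracket tends to zero as $p\to\infty$ and then $\eta\to0$. Hence $|\overline S_i(\theta)|^2/p\to2\partial_i\Phi(\theta)$ in probability.

Next, by (17),
$$\partial_h\mathbb E|\overline\gamma|^2=\mathbb E\|\operatorname{Cov}(\nu,\gamma)\|_F^2,\qquad \partial_g\mathbb E|\overline\gamma|^2=p\,\mathbb E\|\operatorname{Cov}(\gamma,\gamma)\|_F^2,$$
while $\mathbb E|\overline\gamma|^2\in[0,1]$. Integrating, and passing to a further subsequence, we find that for almost every $\theta$
$$\mathbb E\|\overline S_1-\overline\nu\,\overline\gamma^T\|_F^2=o(p),\qquad\mathbb E\|\operatorname{Cov}(\gamma,\gamma)\|_F^2\to0.\tag{20}$$
Call an interior point *good* if (20) holds and $\Phi$ is differentiable there. At a good point we have shown that
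$$2\nabla\Phi=(\alpha q,\alpha,q),$$
where $\alpha$ and $q=q(\theta)\in[0,1]$ are the limits of $|\overline\nu|^2/p$ and $|\overline\gamma|^2$.

*Solving the equation.* Put $\Psi_\theta(q)=\psi(h+tq)+gq/2-H(q)$. Evaluate the tangent plane at a good point $\theta$ at the point $(0,h+tq,g')$, where $q=q(\theta)$. The terms in $\alpha$ cancel, leaving
$$\Phi(\theta)\le\psi(h+tq)+\psi_0(g')+(g-g')q/2 .$$
Minimising over $g'$ shows that $q<1$ and $\Phi(\theta)\le\Psi_\theta(q(\theta))$.

Conversely, take any $\theta\in\Omega$ and $q\in(0,1)$, and set $g'=q/(1-q)$. Gradients at good points approaching $(0,h+tq,g')$ have a limit point, which is a subgradient there. Its last coordinate must be $\psi_0'(g')=q/2$, so it has the form $\frac12(\alpha q,\alpha,q)$. Evaluating this supporting plane at $\theta$ gives $\Phi(\theta)\ge\Psi_\theta(q)$.

Thus $\Phi(\theta)\ge\max\Psi_\theta$ everywhere, and $q(\theta)$ maximises $\Psi_\theta$ at every good point. By continuity, as good points approach $(t,0,0)$,
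$$\text{every limit point of }q(\theta)\text{ lies in }[s_-(t)/t,\ s_+(t)/t].\tag{21}$$

*Part 1.* The law of any observation under $\pi_{A'}$ has relative entropy at most $\log(1/\pi(A'))=O(\log p)$ from its law under $\pi$. So by (F1), the posterior means $m$ and $m^\pi$ under these two priors satisfy
$$\mathbb E\int_0^s|m_v-m_v^\pi|^2\,dv=O(\log p).\tag{22}$$
Also $\ell(0,s,0)=\frac12\int_0^s|m_v|^2dv+O_{\mathbb P}(\sqrt p)$. Therefore $\frac1{2p}\int_0^s|m_v^\pi|^2dv\to\psi(s)$ in probability. The convergence is locally uniform, by monotonicity, and Part 1 follows.

*Part 2.* The observations at a good point with first coordinate above $t$ can simulate $\sqrt t\,\nu\gamma^T+Z$. So any estimator has
$$\mathbb E\cos^2\Theta\le\mathbb E|\overline\gamma|^2+\mathbb E\|\operatorname{Cov}(\gamma,\gamma)\|\to q(\theta).$$
Now apply (21).

*Part 3.* The bound (22) holds equally for the signal $\nu\gamma^T$. So, along a further subsequence and for almost every $t$, the matrix that defines $\widehat\gamma_t$ is within $o(\sqrt p)$ of $\overline S_1(t,0,0)$ in $L^2$. We may also assume that $\Phi(\cdot,0,0)$ is differentiable at $t$, and that $\theta=(t,h,g)$ is good for almost every small $(h,g)$.

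There is nothing to prove unless $s=s_+(t_0)>0$. In that case
$$\Phi(t,0,0)\ge\psi(s)-H(s/t)>\psi(s)-H(s/t_0)\ge0,$$
so $\partial_t\Phi(t,0,0)>0$ by convexity. By the martingale property,
$$p^{-1}\,\mathbb E|\overline S_1(\theta)-\overline S_1(t,0,0)|^2\to2\bigl(\partial_t\Phi(\theta)-\partial_t\Phi(t,0,0)\bigr),$$
and by convexity the right side tends to zero with $(h,g)$.

Let $p\to\infty$, and then let $(h,g)\to0$ through good points. By (20), the matrix that defines $\widehat\gamma_t$ differs by $o_{\mathbb P}(\sqrt p)$ from the rank-one matrix $\overline\nu\,\overline\gamma^T$, whose norm is of order $\sqrt p$. So the angle between $\widehat\gamma_t$ and $\overline\gamma$ vanishes. By (20) again, the squared cosine between $\overline\gamma$ and $\gamma$ tends to $q(\theta)$. Finally, (21) and (16) give $\liminf q(\theta)\ge s_-(t)/t\ge s_+(t_0)/t$. □

*Proof of Theorem 4.2.* Since $|\widehat s_{1\pm\epsilon}-\widehat q_{1\pm\epsilon}|\le\epsilon$, it suffices to prove (5) with $\widehat s$ in place of $\widehat q$ and $\epsilon$ in place of $2\epsilon$. We argue by contradiction, along a sequence of priors $\pi$ with $p\to\infty$. For a given estimator, write $e(\nu)=\mathbb E(\cos^2\Theta\mid\nu)$.

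*The upper bound.* Suppose that $\mathbb Ee>\mathbb E\widehat s_{1+\epsilon}+\epsilon$. Then the set
$$A=\{\nu:\ e(\nu)>\mathbb E(\widehat s_{1+\epsilon}\mid\nu)+\epsilon/2\}$$
has $\pi(A)\ge\epsilon/2$. Let $E=\{\widehat s_{1+\epsilon}\le1\}$. Since $e\le1$, Markov's inequality gives $\mathbb P(E\mid\nu)\ge\epsilon/2$ on $A$. So $\mathbb P(E)\ge\epsilon^2/4$, and the law $\pi'$ of $\nu$ given $E$ satisfies $\pi'\ge(\epsilon^2/4)\pi_A$.

Put $t_2=1+\epsilon/2$. On $E$, the maximising property of $\widehat s_{1+\epsilon}$ gives
$$\int_1^{t_2}|m_s|^2\,ds\le2p\,H\bigl(t_2/(1+\epsilon)\bigr).$$
Choose $\delta$ so that $t_1=(1-\delta)^2t_2>1$. Lemma 3.1, applied to $u=u'=\sqrt{t_2}\,\nu$, gives $J_{\pi'}(t_1)=O(p)$. Hence $D_{\pi'}(t_1)=O(p)$. The relative entropy of a two-part mixture is at least the average over its parts, less $\log2$. So $D_{\pi_A}(t_1)=O(p)$ as well, and Lemma A.2 applies.

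Fix $t\in(1,t_1)$. Conditionally on $A'$, Parts 1 and 2 of the lemma, together with (16), give
$$\limsup\mathbb Ee\le s_+(1)\le s_-(t)\le\liminf\mathbb E\widehat s_t\le\liminf\mathbb E\widehat s_{1+\epsilon}.$$
This contradicts $A'\subset A$.

*The lower bound.* Now put $t_1=1-\epsilon/2$. Let $f$ be the likelihood ratio of $\sqrt{t_1}\,\nu+z$ against $z$, under $\pi$. For a large constant $K$ define
$$\mathcal U=\{v\in\mathbb R^n:\ \mathbb E\log f(\sqrt{t_1}\,v+z)\ge Kp\}.$$
By the variational formula, every prior on $\mathcal U$ has $t_1J(t_1)\ge2D(t_1)\ge2Kp$. So $T_{t_1}(\mathcal U)\le1/(2Kp)$.

Run Step 1 of Definition 3.3 for the single model $\mathcal U$, with $\epsilon/2$ in place of $\epsilon$, and put $C_1=4C_0+4$. Return $\widetilde\Gamma$ if $S^2\ge4C_1p/\epsilon$. Otherwise, or if $\mathcal U$ is empty, draw $t$ uniformly from $(1-\epsilon,t_1)$, add noise to reduce the precision to $t$, and return $\widehat\gamma_t$.

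By (13), whatever $\nu$ is, the probability that we return $\widetilde\Gamma$ with a loss above $\epsilon/4$ is at most $e^{-p}$. So $e(\nu)$ is at least the corresponding quantity for $\widehat\gamma_t$, less $\epsilon/4+e^{-p}$. By (14), if $K=K(\epsilon)$ is large enough, then $e(\nu)\ge1-\epsilon/4-o(1)$ uniformly on $\mathcal U$.

Suppose that $\mathbb Ee<\mathbb E\widehat s_{1-\epsilon}-\epsilon$. Then the set
$$A=\{\nu:\ e(\nu)<\mathbb E(\widehat s_{1-\epsilon}\mid\nu)-\epsilon/2\}$$
has $\pi(A)\ge\epsilon/2$, and it is disjoint from $\mathcal U$ for large $p$. The likelihood ratio of $\pi_A$ is at most $f/\pi(A)$, so $D_{\pi_A}(t_1)\le Kp+\log(2/\epsilon)$. Lemma A.2 applies again. Conditionally on $A'$, Parts 1 and 3 of the lemma, together with Fatou's lemma, give
$$\liminf\mathbb Ee\ge s_+(1-\epsilon)-\epsilon/4\ge\limsup\mathbb E\widehat s_{1-\epsilon}-\epsilon/4 .$$
This contradicts $A'\subset A$, and proves (5).

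Finally, by (F3), $R(\mathcal V)$ is the supremum of the Bayes risks of priors on $(\nu,\Gamma)$. Making $\Gamma$ uniform and independent of $\nu$ cannot lower a Bayes risk, since the statistician is free to rotate the data at random. So (6) follows from (5) by taking infima over priors. □

*Proof of Corollary 4.3.* Take any sequence of priors on the models. Apply Lemma 3.1 to $u=u'=\sqrt s\,\nu$ with $x=\sqrt p$. For almost every $s<t_1$, it shows that the average of $|m_v|^2/p$ over $[(1-\delta)s,s]$ is at least $(1-\delta)j((1-\delta)^2s)-o_{\mathbb P}(1)$. Indeed, conditioning would otherwise give a prior with less information than the infimum. Summing over adjacent intervals and letting $\delta\to0$, we find for each $t<t_1$ that
$$\frac1p\int_s^{s'}|m_v|^2\,dv\ge\int_s^{s'}j(v)\,dv-o_{\mathbb P}(1),\quad\text{uniformly in }0\le s\le s'\le t.\tag{23}$$

Let $q_-(t)$ and $q_+(t)$ be the extreme maximisers of $\frac12\int_0^{tq}j-H(q)$. By (23), $\widehat q_t\ge q_-(t)-o_{\mathbb P}(1)$. For the priors that attain $j$, the expectation of the left side of (23) converges to the integral on the right. So (23) becomes an equality, and $\widehat q_t\le q_+(t)+o_{\mathbb P}(1)$. By uniqueness, $q_\pm(t)\to q^*$ as $t\to1$. Now apply (6). □

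*Proof of Lemma 5.1.* For Part 1, expand $\mathbb E(m_t-g)^T(m_t-g)\succeq0$ and use $\mathbb Eg^Tm_t=\mathbb Eg^T\nu$.

For Part 2, let $g$ be the posterior mean under the invariant prior. Then $\mathbb E(2g^T\nu-|g|^2\mid\nu)$ is constant on the orbit, and so equals the value of $J(t)$ for that prior. Apply Part 1.

For the lower bound in Part 3, take $g=aY_t/(ta+r)$. For the upper bound we may assume that $r\ge2$. The posterior is a von Mises–Fisher law with concentration $x=\sqrt a\,|Y_t|$, so $|m_t|^2=a\varphi(x)^2$, where $\varphi=I_{r/2}/I_{r/2-1}$. The Bessel recurrences give $\varphi'=1-\varphi^2-(r-1)\varphi/x$, and $\varphi'\ge0$ because it is a variance. Hence $x^2\ge(r-1)^2\varphi^2/(1-\varphi^2)^2$. With $w=J(t)/a$, Jensen's inequality gives
$$\frac{(r-1)^2w}{(1-w)^2}\le\mathbb Ex^2=ta(ta+r)\le(ta+1)(ta+r).$$
The left side is increasing in $w$, and equals the right side at $w=(ta+1)/(ta+r)$. □

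*Proofs for Examples 5.2–5.5.* In each case we calculate the least information, and then apply (3) or Corollary 4.3.

In Example 5.2, take $g=Y_t\operatorname{diag}(a_i/(ta_i+r))$ in Lemma 5.1(1). This gives $J(t)\succeq\operatorname{diag}(ta_i^2/(ta_i+r))$ for every prior. Under the uniform prior, revealing the other columns and using Lemma 5.1(3) gives $J_{ii}(t)\le a_i(ta_i+1)/(ta_i+r-d+1)$. The two bounds agree asymptotically, since the hypothesis forces each $a_i\to\infty$.

In Example 5.3, the model is an orbit, and its invariant prior is a product of uniform laws on two spheres. Their informations add, and each is given by Lemma 5.1(3). The equation for $q$ has one root in $(0,1)$, as can be seen on dividing it by $q$.

In Example 5.4, choose $v_j=v(1-(j/r')^{2\beta})_+$ so that $\sum v_j=n\rho^2$ and $\sum j^{2\beta}v_j=n\tau^2$. Riemann sums give $r'\sim r$, $v\to0$ and $\sum v_j^2\sim\Lambda_*$. Every $\nu\in\mathcal V$ satisfies
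$$\sum_jv_j\nu_j^2\ge v\bigl(n\rho^2-n\tau^2/r'^{2\beta}\bigr)=\sum_jv_j^2 .$$
So the choice $g_j=v_jY_{t,j}$ gives $J(t)\ge t(1-tv)\sum v_j^2$ for every prior. The prior with independent symmetric signs $\nu_j=\pm\sqrt{v_j}$ has $m_{t,j}=\sqrt{v_j}\tanh(\sqrt{v_j}\,Y_{t,j})$, and hence $J(t)\le t(1+tv)\sum v_j^2$. Thus the least information is asymptotic to $t\Lambda_*$. If $\Lambda_*/p\to\infty$ along a subsequence, we use (3). If $\Lambda_*/p\to\lambda<\infty$, then $j(s)=\lambda s$ and $q^*=(1-1/\lambda)_+$.

In Example 5.5, the uniform prior is least favourable. Keep only the true term of the likelihood ratio for a lower bound, and average the other terms by Jensen's inequality for an upper bound. This gives
$$(sa/2-\log n)_+\le D(s)\le\mathbb E\log\bigl(1+n^{-1}e^{sa/2+\sqrt{sa}\,z_1}\bigr).$$
So $D(s)/p\to(\alpha s-\zeta)_+/2$, and by convexity $j(s)=\alpha\mathbf 1\{s>\zeta/\alpha\}$ for $s\ne\zeta/\alpha$. The maximiser in Corollary 4.3 is therefore $\alpha/(1+\alpha)$ or $0$, according as $\alpha-\log(1+\alpha)-\zeta$ is positive or negative. □

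## References

[1] Aubin, B., Loureiro, B., Maillard, A., Krzakala, F. and Zdeborová, L. (2021). The spiked matrix model with generative priors. *IEEE Trans. Inform. Theory* **67**.

[2] Behne, J. K. and Reeves, G. (2021). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. arXiv:2106.11950.

[3] Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Ann. Statist.* **15** 513–540.

[4] Cai, T. T., Li, H. and Ma, R. (2021). Optimal structured principal subspace estimation: metric entropy and minimax rates. *J. Mach. Learn. Res.* **22**. arXiv:2002.07624.

[5] Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* **46** 60–89.

[6] Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* **5** 1161–1189.

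[7] Cook, R. D. (2007). Fisher Lecture: Dimension reduction in regression. *Statist. Sci.* **22** 1–26.

[8] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** 532–569.

[9] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

[10] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[11] Johnson, O. (2008). Theoretical properties of Cook's PFC dimension reduction algorithm for linear regression. *Electron. J. Stat.* **2**. arXiv:0806.4120.

[12] Karagulyan, V. and Ndaoud, M. (2024). Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv:2406.12446.

[13] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

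[14] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 885–899.

[15] Liptser, R. S. and Shiryaev, A. N. (2001). *Statistics of Random Processes I*, 2nd ed. Springer.

[16] Luneau, C., Macris, N. and Barbier, J. (2020). High-dimensional rank-one nonsymmetric matrix decomposition: the spherical case. *Proc. IEEE Int. Symp. Inform. Theory.*

[17] Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[18] Nussbaum, M. (1984). An asymptotic minimax risk bound for estimation of a linear functional relationship. *J. Multivariate Anal.* **14** 300–314.

[19] Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* **66** 302–323.

[20] Strasser, H. (1996). Asymptotic efficiency of estimates for models with incidental nuisance parameters. *Ann. Statist.* **24** 879–901.

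[21] Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6** 587–600.

[22] Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

[23] Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

[24] Zhang, Y. and Weinberger, N. (2022). Mean estimation in high-dimensional binary Markov Gaussian mixture models. *Adv. Neural Inf. Process. Syst.* **35**.
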